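# Causal diagrams with feedback: identification up to finitely many values in finite, uniquely solvable models

Claude

*Autonomous unpublished manuscript*

## Summary

We study nonparametric structural equations on diagrams that may contain feedback loops and confounding arcs. The variables take finitely many values, every submodel has a unique solution, and the observed distribution is positive. We prove that the observed distribution always confines a causal effect to a finite set if and only if the diagram has no hedge, the pattern that obstructs identification in acyclic diagrams. If there is a hedge, then for some distribution the compatible values fill an interval. The criterion extends to surrogate experiments.

Two further results show that the conclusion cannot be improved to uniqueness or to a closed form. In an unconfounded loop between a binary treatment and an $m$-valued response, almost every distribution admits exactly as many effects as an $m$-set has partitions. In unconfounded models with rational observed probabilities, the post-intervention probabilities that occur in $(0,1)$ are exactly the totally real algebraic numbers. Each of these is the only effect compatible with some distribution on a three-node diagram. Hence an effect that the data determine need not be expressible by radicals.

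*Some key words:* Causal inference; Feedback; Hedge; Identifiability; Nonrecursive structural equations; Totally real number.

## 1. Introduction

Pearl (1995) showed how an acyclic diagram can turn a question about interventions into a formula in observed probabilities. His closing section proposes an extension to systems with feedback, and warns that nonlinear equations might then have to be solved. This paper examines how far that extension can go when the variables take finitely many values.

A small example shows what to expect. Growers decide whether to spray, $X\in\{0,1\}$, in response to the season's infestation, $Y\in\{0,1,2\}$, and the infestation responds to the spraying. Assume that the two equations have independent disturbances and always have exactly one solution. Suppose that the three levels of $Y$ are equally frequent, and that the proportions spraying at these levels are $1/4$, $1/2$ and $3/4$. We seek the probability of $Y=2$ if spraying were made compulsory.

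There is no instrument and no covariate, and the linear Gaussian analogue has four parameters for three moments. The identification algorithm for nonparametric cyclic models (Forré & Mooij, 2019) treats the nodes of a loop as though they were confounded. Under actual confounding the answer could be any number from $1/4$ to $3/4$. Under our assumptions, however, exactly three answers are possible:

$$1/3,\qquad 2/5,\qquad 1/2. \tag{1}$$

For finite variables, uniquely solvable submodels and positive distributions, we establish the following.

(a) The compatible values of an effect are finite in number for every distribution exactly when the diagram has no hedge. Loops of any length are allowed, and the test takes polynomial time.

(b) When there is no hedge, each value is obtained by sums, products and concave maximisations. A qualitative list of the possible response functions singles out one value.

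(c) The values can be exponentially numerous. Even when there is only one, it may not be expressible by radicals in the observed probabilities.

For acyclic diagrams, identifiability was characterised by Shpitser & Pearl (2006) and Huang & Valtorta (2006), building on Tian & Pearl (2002). Finite ambiguity within loops is known under linearity: with non-Gaussian errors (Lacerda et al., 2008), and generically with Gaussian errors when no pair of nodes is joined twice (Améndola et al., 2020). Our results assume no functional form and allow every diagram.

Section 2 defines the models. Section 3 gives a rule that separates the equations of a loop, and § 4 derives the graphical criterion from it. Section 5 presents the two limits in (c). The longer constructions are in the Appendix.

## 2. Nonrecursive models and interventions

### 2·1. *Equations and response types*

A diagram $G$ has a set $V$ of $n$ nodes, joined by arrows and by confounding arcs. Directed cycles are allowed, including $X\rightleftarrows Y$, but no node is its own parent. We write $G[S]$ for the subdiagram on $S\subseteq V$. Its *districts* are its connected components with respect to the arcs.

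Each node $i$ carries a variable with finitely many values, governed by

$$V_i=R_i(V_{pa_i}), \tag{2}$$

where $pa_i$ is the set of parents of $i$. The random function $R_i$ is the structural function with its disturbance substituted in (Balke & Pearl, 1994). A value $r$ of $R=(R_i)_{i\in V}$ is called a *type*. There are finitely many types.

For a configuration $v$ of all the variables, let $I_S^r(v)=1$ if $v_i=r_i(v_{pa_i})$ for all $i\in S$, and let $I_S^r(v)=0$ otherwise.

**Definition 1** (*model*). *A model for $G$ is a distribution of $R$ with two properties.*

(i) *If $A$ and $B$ are disjoint and no arc joins them, then $R_A$ and $R_B$ are independent.*

(ii) *For every type $r$ of positive probability, every $S\subseteq V$ and every $v_{V\setminus S}$, we have $\sum_{v_S}I_S^r(v)=1$.*

Condition (ii) says that every submodel has exactly one solution. Pearl (1995, Rejoinder, § 2) uses such solutions to define counterfactuals, and Bongers et al. (2021) call these models simple.

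Condition (i) holds when the arcs stand for independent exogenous latent variables. All our constructions have that form, so the results are also valid under that narrower reading.

Put

$$Q_S(v)=E\{I_S^R(v)\}.$$

By (ii), this is the probability of $v_S$ when the other variables are set to $v_{V\setminus S}$. In Pearl's notation it is $\mathrm{pr}(v_S\mid\check v_{V\setminus S})$. The observed distribution is $P=Q_V$, which we assume positive throughout. Since $Q_S\geqslant P$, every $Q_S$ is then positive.

The *effect* of $X$ on $Y$, for disjoint sets of nodes, is the array $\mathrm{pr}(y\mid\check x)$. An array is *compatible* with $P$ if it is the effect in some model for $G$ that has observed distribution $P$.

### 2·2. *Two identities that survive feedback*

**Lemma 1.** *Let $S$ be the disjoint union of $A$ and $B$.*

(i) *If no arrow runs from $B$ to $A$, then $Q_A=\sum_{v_B}Q_S$.*

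(ii) *If no arc joins $A$ and $B$, then $Q_S=Q_AQ_B$.*

*Proof.* We have $I_S^R=I_A^RI_B^R$. In (i), the first factor does not involve $v_B$, and the second sums to one over $v_B$. In (ii), the two factors are independent. □

The acyclic forms of these identities are due to Tian & Pearl (2002). Product formulae for finite cyclic models appear in Pearl & Dechter (1996) and Ferradini, Gitton & Vilasini (2025). Neal (2000) shows why solvability of the submodels matters.

Let $W$ consist of $Y$ and its ancestors in $G[V\setminus X]$. Lemma 1 gives

$$\mathrm{pr}(y\mid\check x)=\sum_{v_{W\setminus Y}}\ \prod_D Q_D(v), \tag{3}$$

where $D$ ranges over the districts of $G[W]$.

In an acyclic diagram, the factors in Lemma 1(ii) are recovered from their product by conditioning along a causal order. A loop has no such order, so this step needs a replacement.

## 3. Separating the equations of a loop

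### 3·1. *A variational rule*

**Definition 2** (*catalogue*). *A set $\mathcal R$ of types is a catalogue for $G$ if*

$$\sum_{v_{A\cup B}}I_A^r(v)\,I_B^{r'}(v)=1 \tag{4}$$

*for all $r,r'\in\mathcal R$, all disjoint sets $A,B$ not joined by an arc, and all values of the remaining variables. A model is drawn from $\mathcal R$ if $R\in\mathcal R$ with probability one.*

A catalogue lists responses without assigning probabilities to them. If $G$ is acyclic, the set of all types is a catalogue.

**Lemma 2.** *In any model, the types of positive probability form a catalogue.*

*Proof.* Let $r$ and $r'$ have positive probability. By independence, so does the event $\{R_A=r_A,\ R_B=r'_B\}$. Some type of positive probability therefore agrees with $r$ on $A$ and with $r'$ on $B$. Apply Definition 1(ii) to that type, with $S=A\cup B$. □

Given a catalogue, let $L_A$ be the affine hull of the functions $I_A^r$ $(r\in\mathcal R)$. It contains $Q_A$ for every model drawn from the catalogue. If $S$ is the disjoint union of sets $A$ and $B$ not joined by an arc, then (4) implies

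$$\sum_{v_S}h(v)k(v)=1\qquad(h\in L_A,\ k\in L_B). \tag{5}$$

This remains true for affine combinations with complex coefficients.

**Lemma 3** (*separation rule*). *For such $S$, $A$ and $B$, and any positive model drawn from the catalogue, $Q_A$ is the unique maximiser of*

$$\sum_v Q_S(v)\log h(v) \tag{6}$$

*over the positive functions $h\in L_A$.*

*Proof.* By $\log u\leqslant u-1$, Lemma 1(ii) and (5),

$$\sum_vQ_S\log\frac{h}{Q_A}\leqslant\sum_v(hQ_B-Q_AQ_B)=0.$$

Because $Q_S$ is positive, equality requires $h=Q_A$. □

The same identity restricts the numbers that can occur.

**Lemma 4.** *In the setting of Lemma 3, let $K$ be a countable subfield of $\mathbb R$ containing the values of $Q_S$. Then every value of $Q_A$ is algebraic over $K$, and all its conjugates over $K$ are real.*

*Proof.* Let $\sigma$ be an automorphism of $\mathbb C$ fixing $K$, and put $h=\sigma Q_A$ and $k=\sigma Q_B$. Then $hk=Q_S$. Both $h$ and its complex conjugate $\bar h$ are complex affine combinations of the $I_A^r$, and $k$ is one of the $I_B^r$. By (5),

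$$1=\sum_{v_S}\bar hk=\sum_{v_S}Q_S\,\frac{\bar h}{h}.$$

The right side averages numbers of modulus one with positive weights. Each of them must equal one, so $h$ is real.

These automorphisms act transitively on the numbers transcendental over $K$, some of which are not real. They also act transitively on the roots of each irreducible polynomial over $K$. Both assertions follow. □

There is a geometric reading. The solutions of the two groups of equations partition a product probability space into rectangles, and Lemma 3 recovers the side lengths from the areas. Uniqueness of this kind is known for floorplans (Wimer, Koren & Cederbaum, 1988). Abrams & Kenyon (2017) prove uniqueness and total reality for networks with prescribed edge energies, and the reality of the critical points of functions such as (6) goes back to Varchenko (1995). Lemma 2 is what makes these ideas applicable to structural equations.

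### 3·2. *The front door with feedback: An example*

Take $X\to Z\to Y$ with an arc between $X$ and $Y$, and add the arrow $Y\to X$. All three nodes now lie on a loop.

Lemma 3, with $S=V$ and $A=\{Z\}$, determines $q(z\mid x)=Q_Z$ from $P$ and the catalogue. Then $Q_{\{X,Y\}}=P/q$. No arrow runs from $X$ to $Y$, so Lemma 1(i) gives $Q_Y$, and (3) becomes

$$\mathrm{pr}(y\mid\check x)=\sum_z q(z\mid x)\sum_{x'}\frac{P(x',z,y)}{q(z\mid x')}. \tag{7}$$

Without the feedback arrow, $q(z\mid x)=\mathrm{pr}(z\mid x)$ and (7) is Pearl's front-door formula. With it, there are finitely many candidates for $q$, at most one for each catalogue.

## 4. A graphical test of finite identifiability

### 4·1. *Observational data*

**Definition 3** (*hedge*). *Let $D$ be a district of $G[W]$. A hedge over $D$ is a set $F\supsetneq D$ such that $G[F]$ has a single district and every node of $F\setminus D$ has a directed path to $D$ within $F$.*

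For acyclic diagrams this restates the obstruction of Shpitser & Pearl (2006). The definition gives no special treatment to loops.

Every hedge meets $X$. To see this, take a node of $F\setminus D$ joined to $D$ by an arc. It lies outside $W$, since otherwise it would belong to $D$. Its directed path to $D$ within $F$ must therefore contain a node of $X$.

**Theorem 1.** *For any diagram $G$, and for positive models in the sense of Definition 1, the following are equivalent.*

(i) *No district of $G[W]$ has a hedge.*

(ii) *For all finite state spaces, every positive distribution is compatible with only finitely many effects of $X$ on $Y$.*

(iii) *For all finite state spaces, two models drawn from the same catalogue and having the same observed distribution have the same effect of $X$ on $Y$.*

*If these hold and there are $N$ configurations $v$, at most $2^{n^2N^2}$ effects are compatible with $P$. Their entries are algebraic over the field generated by the values of $P$.*

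*If they fail, there is a positive distribution, on variables with at most four values each, for which the compatible values of some $\mathrm{pr}(y\mid\check x)$ include an interval.*

*Proof.* Assume (i), and fix a district $D$ of $G[W]$. Start from $S=V$ and apply the following two reductions until neither changes $S$.

*Reduction* 1. Replace $S$ by $D$ together with its ancestors in $G[S]$.

*Reduction* 2. Replace $S$ by the district of $G[S]$ that contains $D$.

At each step the new $Q_S$ is determined by the old one. For Reduction 1 this follows from Lemma 1(i). For Reduction 2 it follows from Lemma 3, given the catalogue. The final set is either $D$ or a hedge over $D$, so it is $D$. Thus $P$ and the catalogue determine every factor in (3), which proves (iii).

Statement (iii) implies (ii), because there are finitely many catalogues and every model is drawn from one of them by Lemma 2.

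For the count, observe that the catalogue enters through at most $n^2$ spaces $L_A$, where the sets $A$ depend only on $G$, $X$ and $Y$. Each $L_A$ lies in a hyperplane of $\mathbb R^N$, so it is the affine hull of $N$ binary vectors, with repetition allowed. There are at most $2^{N^2}$ such hulls. Algebraicity follows by applying Lemma 4 at each use of Reduction 2.

If (i) fails, the Appendix constructs models with a common catalogue and a common $P$ whose effects fill an interval. Hence (ii) and (iii) both fail. □

Neither reduction removes a node of any hedge over $D$. Condition (i) therefore holds exactly when the reductions end at $D$ for every $D$, which can be checked in polynomial time.

For acyclic diagrams one catalogue contains all types, so Theorem 1 includes the known criterion for identifiability.

### 4·2. *Surrogate experiments*

Let $\mathcal Z$ be a nonempty family of subsets of $V$. Suppose that, for every $Z\in\mathcal Z$ and every setting $z$, we know the distribution of the other variables under that intervention. In other words, we know $Q_{V\setminus Z}$. Passive observation corresponds to $Z=\varnothing$.

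**Theorem 2.** *Among positive models in the sense of Definition 1, these data leave finitely many possible effects of $X$ on $Y$, for all finite state spaces and all values of the data, if and only if the following holds: for each district $D$ of $G[W]$, some $Z\in\mathcal Z$ is disjoint from $D$ and meets every hedge over $D$.*

*Proof.* For sufficiency, start the reductions for $D$ from $S=V\setminus Z$. The final set avoids $Z$, so it is not a hedge and must equal $D$. The rest of the argument is unchanged. Necessity is proved in the Appendix. □

The acyclic counterpart is due to Lee, Correa & Bareinboim (2019) and, under positivity, to Kivva et al. (2022).

## 5. Limits to further improvement

### 5·1. *The number of values*

For a binary treatment in a loop with its response, the finite set can be listed completely.

**Theorem 3.** *Let $G$ be $X\rightleftarrows Y$ with no arc, let $X$ be binary, let $Y$ have $m$ values, and let $P$ be positive. The compatible effects are exactly the arrays*

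$$\mathrm{pr}(y\mid\check x)=\frac{P(x,y)}{\mathrm{pr}\{X=x\mid Y\in C(y)\}}, \tag{8}$$

*one for each partition of the values of $Y$, where $C(y)$ is the class containing $y$. For almost every $P$, different partitions give different effects.*

*Proof.* A response of $X$ is a function $f$ with values in $\{0,1\}$, and a response of $Y$ is a pair $(y_0,y_1)$. The two equations have

$$1\{f(y_0)=0\}+1\{f(y_1)=1\}$$

solutions. This number is one exactly when $f(y_0)=f(y_1)$.

Given a model, put two values of $Y$ in the same class if every $f$ of positive probability agrees on them. Then $Q_X(x,y)=\alpha(x,C)$ depends on $y$ only through its class $C$.

By Lemma 2, every pair $(y_0,y_1)$ of positive probability lies within one class. Hence $\sum_{y\in C}Q_Y(x,y)=\beta(C)$ does not depend on $x$. Summing $P=Q_XQ_Y$ over $C$ gives $\mathrm{pr}(x,C)=\alpha(x,C)\beta(C)$. Thus $\beta(C)=\mathrm{pr}(C)$ and $\alpha(x,C)=\mathrm{pr}(x\mid C)$, which yields (8).

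Conversely, take any partition. Let the equation for $Y$ first choose $C$ with probability $\mathrm{pr}(C)$, and then choose each $y_x$ from $\mathrm{pr}(\cdot\mid x,C)$. Independently, let $f$ be constant on each class $C$, with value drawn from $\mathrm{pr}(X=\cdot\mid C)$. This is a model with distribution $P$ and effect (8).

Finally, the quantities $\mathrm{pr}(X=1\mid Y\in C)$, for different nonempty sets $C$, are different rational functions of $P$. Outside a null set their values are all different, and then the effect determines every $C(y)$. □

Formula (8) gives the values in (1). For almost every $P$, a single probability $\mathrm{pr}(y\mid\check x)$ has $2^{m-1}$ compatible values. The number of compatible arrays is the $m$th Bell number, which is $m^{(1-o(1))m}$.

### 5·2. *The nature of the values*

An algebraic number is *totally real* if all the roots of its minimal polynomial over $\mathbb Q$ are real.

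**Theorem 4.** *For $0<\xi<1$, and for models in the sense of Definition 1, the following are equivalent.*

(i) *The number $\xi$ is algebraic and totally real.*

(ii) *Some model for a diagram without arcs has positive rational observed probabilities and satisfies $\mathrm{pr}(Y\in E\mid\check x)=\xi$ for some event $E$ and setting $x$.*

(iii) *For the diagram $Z\to X\rightleftarrows Y$ without arcs, there is a model with positive rational observed probabilities, together with $E$ and $x$, such that every model with that observed distribution satisfies $\mathrm{pr}(Y\in E\mid\check x)=\xi$.*

Clearly (iii) implies (ii). To pass from (ii) to (i), apply Lemma 4 with $K=\mathbb Q$, $S=V$ and $A=V\setminus X$, and note that sums of totally real numbers are totally real. The construction proving that (i) implies (iii) is in the Appendix.

**Corollary 1.** *For the diagram $Z\to X\rightleftarrows Y$, some positive rational distribution on finite state spaces determines a post-intervention probability, uniquely among the models of Definition 1, that cannot be obtained from the observed probabilities by arithmetic operations and extraction of roots.*

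*Proof.* The polynomial $T^5-5T^3+4T-1$ alternates in sign at $-2,-3/2,0,1/2,1,3$. It therefore has five real roots, one of which lies in $(1/2,1)$.

Modulo 5 it is the irreducible polynomial $T^5-T-1$. Modulo 11 it has exactly two roots, 5 and 8, both simple. Its Galois group thus contains a 5-cycle and a 3-cycle, so it contains $A_5$ and is not solvable. Apply Theorem 4 to the root in $(1/2,1)$. □

Any check-free expression delivered by Pearl's calculus is rational in the observed probabilities. Corollary 1 shows that further rules cannot recover all the effects that data determine in a loop, even if their output may contain radicals.

## 6. Discussion

The main limitation of these results is Definition 1(ii). Unique solvability for every combination of independent responses is a substantive assumption, and it is the source of the identifying power. For two binary variables, for example, it forces one of the two arrows to be inactive.

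Finiteness of the state spaces cannot be weakened to countability. Let $\mathrm{pr}(Y=y)=2^{-y-1}$ for $y=0,1,\ldots$, and let $\mathrm{pr}(X=1\mid y)$ be $2/3$ at $y=0$ and $1/3$ elsewhere. The construction in Theorem 3 still applies. The class containing $0$ can have any probability in $[1/2,1]$, so (8) at $y=0$ takes a whole interval of values.

Theorem 1 characterises finiteness. It does not say which cyclic diagrams give a single value for every distribution, as Pearl's definition of identifiability requires. Likewise, the uniqueness in Theorem 4(iii) holds at the constructed distribution, whose state spaces are large, and not at every distribution for that diagram. We have not studied sampling error.

Within these limits, confounding and feedback play different roles. A hedge can leave a continuum of effects even when the possible responses are known exactly. In the absence of a hedge, feedback leaves only the finite choice of a catalogue.

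## Appendix

### *Necessity in Theorems 1 and 2*

We adapt the parity construction of Shpitser & Pearl (2006), using separate bits to keep the equations solvable.

Suppose that $D$ violates the condition of Theorem 2. For each $Z\in\mathcal Z$ disjoint from $D$, choose a hedge over $D$ that avoids $Z$, and call these hedges $F_1,\ldots,F_k$. Theorem 1 is the case $\mathcal Z=\{\varnothing\}$, $k=1$.

For $J\subseteq\{1,\ldots,k\}$, put $F_J=D\cup\bigcup_{j\in J}F_j$. Choose a spanning tree $T_J$ of arcs in $F_J$, and attach an independent fair sign $U_{J,e}$ to each of its edges. Give each $i\in F_J\setminus D$ a child $s_J(i)\in F_J$ on a shortest directed path to $D$ within $F_J$.

All bits below take the values $\pm1$, and all random choices other than the $U_{J,e}$ are private and independent. Each $i\in D$ carries a bit $A_i$, and each $i\in F_J\setminus D$ carries a bit $A_{i,J}$. For $i\in F_J$, define

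$$H_{i,J}=\prod_{e\in T_J:\,i\in e}U_{J,e}\prod_{j:\,s_J(j)=i}A_{j,J}.$$

Put $\delta=2^{-k-1}$, fix a node $o\in D$, and let $|q|<\delta^n$. The bits are generated as follows.

(a) The bit $A_{i,J}$ equals $H_{i,J}$ with probability $\delta$, and is otherwise a fair sign.

(b) A node $i\in D$ selects each $J$ with probability $\delta$, these selections being mutually exclusive, and sets $A_i=H_{i,J}$. With the remaining probability $1/2$ it uses a fair sign. When $o$ selects $J$, it also multiplies by a private sign with mean $(-1)^{|J|}q\delta^{-|F_J|}$.

(c) Give each $i\in W\setminus Y$ a child $s(i)\in W$ on a shortest directed path to $Y$ within $W$. Each $i\in W$ carries a further bit

$$B_i=N_iA_i^*\prod_{j:\,s(j)=i}B_j.$$

Here $N_i$ is a private sign with mean $1/2$, and $A_i^*$ is $A_i$ for $i\in D$ and $1$ otherwise.

The variable at a node is the collection of its bits. A node with no bits is a fair coin. When $k=1$, each variable has at most four values.

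The bits can be evaluated in an acyclic order: first the $A_{i,J}$ by decreasing distance from $D$ in $F_J$, then the $A_i$, and then the $B_i$ by decreasing distance from $Y$ in $W$. Hence every submodel has a unique solution. The observed distribution is positive, and the types of positive probability do not depend on $q$.

Now intervene on an arbitrary set $Z$. Given the signs $U$, the probability of specified values of the remaining $A$-bits is a product of factors. Each factor is one half of the sum of $1$ and terms indexed by sets $J$.

Expand this product and average over $U$. A term survives only if, for each $J$, the nodes contributing a $J$-term include both ends or neither end of every edge of $T_J$. They must then form $\varnothing$ or $F_J$. Since every $F_J$ contains $o$, at most one $J$ contributes. In its term each $A_{i,J}$ occurs twice and cancels.

The density of the remaining $A$-bits, relative to the uniform distribution, is therefore

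$$1+q\Big(\prod_{i\in D}a_i\Big)\sum_{J:\,F_J\cap Z=\varnothing}(-1)^{|J|}
=1+q\Big(\prod_{i\in D}a_i\Big)1\{D\cap Z=\varnothing\}\prod_{j=1}^k1\{F_j\cap Z\neq\varnothing\}.$$

For $Z\in\mathcal Z$ this equals one. The equations for the other bits do not involve $q$, so the given data do not depend on $q$.

The set $X$ avoids $D$ and meets every hedge, so under $\check x$ the product $\prod_{i\in D}A_i$ has mean $q$. Multiplying the equations in (c) gives

$$E\Big(\prod_{i\in Y}B_i\,\Big|\,\check x\Big)=2^{-|W|}q.$$

Some $\mathrm{pr}(y\mid\check x)$ is thus a nonconstant affine function of $q$, and ranges over an interval. □

### *Proof that* (i) *implies* (iii) *in Theorem 4*

*Step* 1: *rational weights.* Let $\xi_1=\xi,\xi_2,\ldots,\xi_\ell$ be the conjugates of $\xi$. Choose a rational $c\in(0,\xi)$ so close to $\xi$ that

$$\xi-c<\Delta:=\min\{c,\ 1-c,\ |\xi_2-c|,\ldots,|\xi_\ell-c|\}.$$

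Choose a positive integer $M$ for which $M/c$ and $M/(1-c)$ are integers, and put $t_k=(\xi_k-c)/M$ and $t=t_1$. Take $M$ so large that the numbers $1/t_k$ exceed one in modulus and differ pairwise by more than one, and that some integer $\mu$ satisfies $M/\Delta<\mu<1/t$.

Let $H=\{-1/j:0<|j|\leqslant\mu\}$, with $j$ an integer. No $t_k$ belongs to $H$, since $0<t<1/\mu$ and any other $t_k$ is irrational.

The $t_k$ divide the line into $\ell+1$ open intervals, and each of these meets $H$. Indeed, $\pm1$ lie in the outer intervals, and $\pm1/\mu$ separate $t$ from the other $t_k$. Any two other $t_k$ of the same sign have an integer between their reciprocals.

Let $p$ be the monic minimal polynomial of $t$. Choose $h_0<\cdots<h_\ell$ in $H$, one from each interval. Then

$$\frac{p(T)}{\prod_k(T-h_k)}=\sum_k\frac{\omega_k}{T-h_k},\qquad \omega_k=\frac{p(h_k)}{\prod_{l\ne k}(h_k-h_l)}.$$

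Each $\omega_k$ is rational. It is positive by the classical interlacing argument: its numerator and denominator both have sign $(-1)^{\ell-k}$.

Put $T=t$ and add these identities over all choices of the $h_k$. Include any positive rational weight for $j=0$, and normalise. We obtain positive rationals $w_j$ $(|j|\leqslant\mu)$ with

$$\sum_jw_j=1,\qquad\sum_j\frac{jw_j}{1+tj}=0.$$

The positive numbers $\beta_j=w_j/(1+tj)$ therefore satisfy $\sum j\beta_j=0$ and $\sum\beta_j=1$.

*Step* 2: *an exchangeable vector.* Let $d\geqslant4$ be a multiple of $(2\mu)!$ and of the denominator of $c$, and let $Y$ have $d$ values. Call an integer vector $(j_y)$, indexed by these values, *balanced* if $|j_y|\leqslant\mu$ and $\sum_yj_y=0$.

Every distribution with mean zero on $\{-\mu,\ldots,\mu\}$ is a mixture of such distributions supported on one or two points. By the choice of $d$, each of the latter is the empirical distribution of a balanced vector. Permuting that vector at random shows that every distribution with mean zero is the marginal of an exchangeable random balanced vector.

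Since $\beta$ is positive, it is a mixture of two distributions with mean zero, one of which is the marginal of the uniform law on balanced vectors and has positive weight. Hence there is an exchangeable random balanced vector $(J_y)$ with marginal $\beta$ that gives positive probability to every balanced vector.

*Step* 3: *the equations.* Let $\Omega$ have $\mu d$ elements. The values of $X$ are the maps $x$ from $\Omega$ to the values of $Y$ whose fibres have at most $2\mu$ elements. Put $j(x,y)=|x^{-1}(y)|-\mu$.

With probability $\mu t$, the response of $Y$ is $x\mapsto x(\omega)$ for a uniformly chosen $\omega\in\Omega$. Otherwise it is a uniformly chosen constant. Thus

$$\mathrm{pr}(y\mid\check x)=\{1+t\,j(x,y)\}/d. \tag{A1}$$

Call a map $g$ from values of $Y$ to values of $X$ *coherent* if the sets $g(y)^{-1}(y)$ are disjoint and cover $\Omega$. A coherent $g$ has exactly one common solution with each response of $Y$. This is immediate for a constant response. For the response indexed by $\omega$, the solution is given by the unique $y$ with $\omega\in g(y)^{-1}(y)$. Random partitions play a similar role in the theory of coarsening at random (Gill, van der Laan & Robins, 1997).

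Let $Z$ be uniform on the values listed below. For each $z$, the response of $X$ to $Y$ is a random coherent map, chosen independently of the other equations. This defines a model.

(a) For $z=0$, draw $(J_y)$, and then a uniform partition of $\Omega$ into labelled sets $\Omega_y$ of sizes $\mu+J_y$. Choose each $g(y)$ independently and uniformly among the $x$ with $x^{-1}(y)=\Omega_y$. Every coherent map has positive probability.

Let $\nu_j$ be the number of $x$ with $j(x,y)=j$, which does not depend on $y$. Given the vector $(J_y)$, the value $g(y)$ is uniform on the $x$ with $j(x,y)=J_y$. Hence $\mathrm{pr}\{g(y)=x\}=\beta_j/\nu_j$, and

$$\mathrm{pr}(x,y\mid Z=0)=\frac{w_j}{d\nu_j},\qquad j=j(x,y). \tag{A2}$$

(b) For $z=*$, fix a value $y_0$ and reweight the law in (a) by $1+J_{y_0}/(2\mu)$. For $y\neq y_0$, exchangeability gives $E(J_{y_0}\mid J_y=j)=-j/(d-1)$. Thus (A2) is multiplied by $1+j/(2\mu)$ if $y=y_0$, and by $1-j/\{2\mu(d-1)\}$ otherwise. Since $\sum jw_j=t\sum j^2\beta_j>0$,

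$$\mathrm{pr}(y_0\mid Z=*)>1/d. \tag{A3}$$

(c) There is one further value $z=(y,x,x')$ for each triple with $x\ne x'$ and $j(x,y)=j(x',y)$. Write $j$ for this common index, and put $B=x^{-1}(y)$ and $B'=x'^{-1}(y)$. Choose $C\supseteq B\cup B'$ with $|C|=2|B|$, and choose $y'\neq y$.

Since $d\geqslant4$, such a set $C$ exists, and $\Omega\setminus C$ can be divided among the other $d-2$ labels in sets of size at most $2\mu$. There are therefore coherent maps $g$ and $g'$ that agree outside $\{y,y'\}$ and satisfy

$$g(y)=x,\quad g'(y)=x',\quad g(y')^{-1}(y')=C\setminus B,\quad g'(y')^{-1}(y')=C\setminus B'.$$

Starting from the law in (a), move probability $\eta/(1+tj)$ from $g$ to $g'$, where $\eta$ is a sufficiently small positive rational. All affected cells have index $j$, so their probabilities change by $\pm\eta/d$. Among the cells with $Y=y$, the only change is a transfer of $\eta/d$ from $(x,y)$ to $(x',y)$.

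In all three cases the probabilities $\mathrm{pr}(x,y\mid z)$ are positive and rational.

*Step* 4: *uniqueness.* Consider any model for the diagram with the same observed distribution, and write $a(y\mid x)$ for its effect of $X$ on $Y$. By Lemma 1, the ratio $\mathrm{pr}(x,y\mid z)/a(y\mid x)$ is that model's $Q_X$. Consequently

$$\sum_x\frac{\mathrm{pr}(x,y\mid z)}{a(y\mid x)}=1 \tag{A4}$$

for all $y$ and $z$.

Comparing $z=(y,x,x')$ with $z=0$ gives $a(y\mid x)=a(y\mid x')$. We may therefore write $a(y\mid x)=e_y\{j(x,y)\}/d$, where $\sum_ye_y(j_y)=d$ for every balanced vector.

Take $y\neq y'$ and $-\mu\leqslant j,j'<\mu$. Since $d\geqslant4$, some balanced vector has entries $j+1$ and $j'$ at $y$ and $y'$. Replacing them by $j$ and $j'+1$ shows that

$$e_y(j+1)-e_y(j)=e_{y'}(j'+1)-e_{y'}(j').$$

All these increments thus have a common value $\lambda$. So $e_y(j)=\gamma_y+\lambda j>0$, with $\sum_y\gamma_y=d$.

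At $z=0$, equation (A4) reads

$$\sum_j\frac{w_j}{\gamma_y+\lambda j}=1.$$

The left side is strictly decreasing in $\gamma_y$, so the $\gamma_y$ are all equal, and hence all equal to one.

The function $\lambda\mapsto\sum_jw_j/(1+\lambda j)$ is strictly convex for $|\lambda|<1/\mu$, and it equals one at $0$ and at $t$. Thus $\lambda\in\{0,t\}$. If $\lambda=0$, then (A4) gives $\mathrm{pr}(y\mid z)=1/d$ for all $y$ and $z$, contrary to (A3). Every compatible model therefore has the effect (A1).

*Step* 5: *the value.* Let $E$ consist of $cd$ values of $Y$. Choose $x$ with $j(x,y)=M/c$ for $y\in E$ and $j(x,y)=-M/(1-c)$ otherwise. This vector is balanced by the choices of $M$ and $\mu$. By (A1),

$$\mathrm{pr}(Y\in E\mid\check x)=c+tM=\xi.\qquad\square$$

## References

Abrams, A. & Kenyon, R. (2017). Fixed-energy harmonic functions. *Discrete Anal.* 2017:18.

Améndola, C., Dettling, P., Drton, M., Onori, F. & Wu, J. (2020). Structure learning for cyclic linear causal models. In *Proc. 36th Conf. Uncertainty in Artificial Intelligence*.

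Balke, A. & Pearl, J. (1994). Counterfactual probabilities: Computational methods, bounds, and applications. In *Proc. 10th Conf. Uncertainty in Artificial Intelligence*, pp. 46–54.

Bongers, S., Forré, P., Peters, J. & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Ann. Statist.* **49**, 2885–915.

Ferradini, C., Gitton, V. & Vilasini, V. (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

Forré, P. & Mooij, J. M. (2019). Causal calculus in the presence of cycles, latent confounders and selection bias. In *Proc. 35th Conf. Uncertainty in Artificial Intelligence*. arXiv:1901.00433.

Gill, R. D., van der Laan, M. J. & Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. In *Proc. First Seattle Symposium in Biostatistics*, pp. 255–94. New York: Springer.

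Huang, Y. & Valtorta, M. (2006). Pearl's calculus of intervention is complete. In *Proc. 22nd Conf. Uncertainty in Artificial Intelligence*, pp. 217–24.

Kivva, Y., Mokhtarian, E., Etesami, J. & Kiyavash, N. (2022). Revisiting the general identifiability problem. In *Proc. 38th Conf. Uncertainty in Artificial Intelligence*.

Lacerda, G., Spirtes, P., Ramsey, J. & Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. In *Proc. 24th Conf. Uncertainty in Artificial Intelligence*, pp. 366–74.

Lee, S., Correa, J. D. & Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. In *Proc. 35th Conf. Uncertainty in Artificial Intelligence*.

Neal, R. M. (2000). On deducing conditional independence from *d*-separation in causal graphs with feedback. *J. Artif. Intel. Res.* **12**, 87–91.

Pearl, J. (1995). Causal diagrams for empirical research (with Discussion). *Biometrika* **82**, 669–710.

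Pearl, J. & Dechter, R. (1996). Identifying independencies in causal graphs with feedback. In *Proc. 12th Conf. Uncertainty in Artificial Intelligence*, pp. 420–6.

Shpitser, I. & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proc. 21st Nat. Conf. Artificial Intelligence*, pp. 1219–26.

Tian, J. & Pearl, J. (2002). A general identification condition for causal effects. In *Proc. 18th Nat. Conf. Artificial Intelligence*, pp. 567–73.

Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* **97**, 385–401.

Wimer, S., Koren, I. & Cederbaum, I. (1988). Floorplans, planar graphs, and layouts. *IEEE Trans. Circuits Syst.* **35**, 267–78.
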